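# The optimal accuracy of a single consensus run in distributed Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $M$ agents measure a Gaussian random field at random input locations, run one consensus on a $B$-bit quantity, and estimate the field from the result. We characterize the smallest mean square error reachable in this way, over all messages and all estimators, by a variational formula $\mathrm{Opt}(D)$. Messages linear in the measurements reach $(1+\varepsilon)\mathrm{Opt}(D)$ with $O(D\log M)$ bits. No protocol goes below $(1-\varepsilon)\mathrm{Opt}(D)$ with fewer than a constant times $\varepsilon^2D/(\rho\log^3M)$ bits, where $\rho$ is one plus the signal-to-noise ratio. Both statements hold for every continuous kernel whose eigenfunctions satisfy an averaged bound with constant $k$, provided that $M\gtrsim k\rho^2D/\varepsilon^3$. It follows that, for fields with $E$ components, the cost of minimum variance accuracy can be any power of $E$ between $E$ and $E^2$. We also exhibit two problems with the same eigenvalues, and the same first two moments of the Gram matrix, whose optimal errors at low noise differ by a factor of nearly $E$.

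*Keywords:* Gaussian processes, average consensus, communication lower bounds, Karhunen-Loève expansion, sketching

## 1. INTRODUCTION

A network can reconstruct a Gaussian field by averaging local statistics built from the first $E$ eigenfunctions of its Karhunen-Loève (KL) expansion. Pillonetto, Schenato and Varagnolo (PSV in what follows) bound the error of an estimator that averages an $E\times E$ Gram matrix and a vector. Pillonetto et al. (2019) also study a cheaper estimator that averages only the vector.

Consider a field with $E$ equally important components and pointwise variance $\kappa$, measured with noise variance $\sigma^2$. For large $M$ the two errors are about $\sigma^2E/M$ and $(\sigma^2+\kappa)E/M$. The cheaper estimator therefore wastes most of the accuracy of good sensors.

Both papers are motivated by one question: given the kernel and the input distribution, how much must the network exchange to reach a given accuracy? Bounds for particular estimators cannot settle it, since agents might average other, possibly nonlinear, functions of their data. Error bounds whose constants depend on the signal-to-noise ratio cannot settle it either, since they do not separate the two errors above.

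*Literature review:* the two estimators are treated in Varagnolo et al. (2012) and Pillonetto et al. (2019). Zhu et al. (1998) study the optimality of the KL subspace as the range of an estimator, and Opper and Vivarelli (1999) bound the centralized error from below. For trigonometric bases the Gram matrix is determined by $O(E)$ numbers (Greengard et al., 2022; Viset et al., 2024). These works give no converse for general messages.

Estimation from averaged features is the subject of the generalized method of moments (Hansen, 1982). It is also the subject of compressive learning, where Gribonval et al. (2017) ask whether a sketch of size proportional to the number of parameters suffices. Young (2026) identifies a loss caused by mean aggregation in Gaussian process inference, without bounding it in general.

The communication lower bounds of Duchi et al. (2014), Braverman et al. (2016) and Szabó and van Zanten (2020) limit each agent's message. They do not capture the present bottleneck, where one message could contain the agent's whole datum but only the sum survives. The quadratic one-round bound of Arjevani and Shamir (2015) concerns worst-case quadratic objectives.

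*Statement of contributions:* Theorem 3 determines the optimal error of one consensus run, kernel by kernel, with leading constant one. It shows that messages linear in the measurements are optimal, up to a factor of order $\rho\log^4M/\varepsilon^2$ in the number of bits. It requires Assumption 2 and a message dimension that is small compared with $M$.

For stationary kernels on a torus, the formula reduces to choosing a set of frequencies (Theorem 5). This yields sharp exponents for the cost of minimum variance accuracy (Corollaries 6 and 7). Theorem 8 shows that the eigenvalues of the kernel and of its pointwise square do not determine even the order of the optimal error.

*Structure of the manuscript:* Section 2 defines the problem and Section 3 the KL notation. Section 4 builds the estimator and Section 5 states its optimality. Section 6 evaluates the result on specific kernels, and Section 7 concludes. All proofs are in the appendix.

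## 2. THE ESTIMATION PROBLEM

### 2.1 The measurements

Agent $m=1,\dots,M$ holds $z_m=(x_m,y_m)$, where
$$y_m=f(x_m)+\nu_m,\qquad x_m\sim\mu,\qquad \nu_m\sim\mathcal N(0,\sigma^2),\qquad f\sim\mathcal N(0,K).$$
The field, the locations and the noises are mutually independent, and $\sigma>0$. The probability measure $\mu$ has full support on a compact metric space $\mathcal X$. The kernel $K$ is continuous and nonzero. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and set
$$\kappa:=\max_xK(x,x),\qquad v:=\sigma^2+\kappa,\qquad \rho:=v/\sigma^2 .$$

### 2.2 Consensus protocols

**Definition 1.** A *$B$-bit protocol* consists of a commutative monoid $(\mathbb G,\oplus)$ with at most $2^B$ elements, measurable maps $\psi_m:\mathcal X\times\mathbb R\to\mathbb G$, and an estimator $\widehat f$ that is a function of
$$S=\psi_1(z_1)\oplus\dots\oplus\psi_M(z_M).$$
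The maps and the estimator may use shared or private randomness independent of the field and the data. We let $\mathrm{Err}^\star(B)$ be the infimum of $\mathbb E\|f-\widehat f\|^2$ over all such protocols.

Exact average consensus on $D$ scalars, each quantized to $b$ bits, is a protocol with $B\le D(b+\log_2M)$. Max-consensus and sums modulo an integer are also covered. No regularity or computational restriction is imposed.

## 3. KL NOTATION

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the integral operator $K$, with orthonormal eigenfunctions $\phi_e$. Sums over $e$ or $j$ run over these eigenvalues only. Put $g_e:=\sqrt{\lambda_e}\phi_e$ and $g:=(g_1,g_2,\dots)^T$. Then
$$f=\sum_e a_e\phi_e=g^T\xi,\qquad a_e=\sqrt{\lambda_e}\,\xi_e,\qquad |g(x)|^2=K(x,x),$$
with independent standard normal $\xi_e$.

**Assumption 2.** There is $k<\infty$ such that, for all $t>0$ and $x\in\mathcal X$,
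$$\sum_e\min(\lambda_e,t)\,\phi_e^2(x)\le k\sum_e\min(\lambda_e,t).$$

This follows from the condition $\sup_{e,x}\phi_e^2(x)\le k$ used by PSV. It holds with $k=1$ for invariant kernels on tori and spheres under the uniform measure.

Every estimator, centralized or not, has error at least
$$\mathrm{Cen}:=\sum_e\frac{\lambda_e\sigma^2}{\sigma^2+M\lambda_e}.$$
This is the bound of Opper and Vivarelli (1999). It also follows from Lemma 10 below.

## 4. AN ESTIMATOR THAT USES PART OF THE GRAM MATRIX

### 4.1 The estimator

Let $\widehat\mu$ denote an average over agents. One can estimate $a_e$ by $\widehat\mu(u_ey)$, for a weight function $u_e$. Part of the resulting error is the quadrature error $(\widehat\mu-\mu)(u_ef)$.

Suppose that the network also averages an orthonormal basis $w_1,w_2,\dots$ of a finite-dimensional subspace $W\subset L^2(\mu)$. It then knows the quadrature error of every function in $W$. Given a rough estimate $\widetilde f$, obtained in the same run, it can compute
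$$\widehat a_e:=\widehat\mu(u_ey)-(\widehat\mu-\mu)\big(P_W(u_e\widetilde f)\big), \tag{1}$$
where $P_W$ is the orthogonal projection onto $W$. The correction is a control variate. It leaves essentially only the component $P_W^\perp(u_ef)$ in the quadrature error.

### 4.2 The error functional

Define the operator $Q_W$ on $L^2(\mu)$ by
$$\langle u,Q_Wu\rangle:=\sigma^2\|u\|^2+\sum_j\|P_W^\perp(ug_j)\|^2 .$$
It acts as an effective noise covariance and satisfies $\sigma^2I\preceq Q_W\preceq vI$. Optimizing the weight gives
$$\begin{aligned}p_e(W)&:=\min_u\Big\{\sum_j\big(\sqrt{\lambda_e}\,\delta_{ej}-\langle u,g_j\rangle\big)^2+\frac{\langle u,Q_Wu\rangle}{M}\Big\}\\&=\lambda_e-\lambda_e^2\big\langle\phi_e,(K+Q_W/M)^{-1}\phi_e\big\rangle .\end{aligned} \tag{2}$$
Finally, let
$$\mathrm{Opt}(D):=\inf_{\dim W\le D}\ \sum_{e\le D}p_e(W)+\sum_{e>D}\lambda_e . \tag{3}$$
This quantity is nonincreasing in $D$ and is at least $\mathrm{Cen}$.

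## 5. STATISTICAL CHARACTERIZATION OF ALL PROTOCOLS

**Theorem 3.** There is a universal constant $c_0$ with the following property. Let Assumption 2 hold, let $\varepsilon\in(0,1)$, and let $D$ be a positive integer with
$$M\ge c_0\,k\rho^2D/\varepsilon^3 . \tag{4}$$

(i) If $B\ge c_0D\log M$, then $\mathrm{Err}^\star(B)\le(1+\varepsilon)\,\mathrm{Opt}(D)$. This is achieved by averaging at most $4D$ quantized scalars, each of the form $w(x_m)$ or $w(x_m)y_m$.

(ii) If $1\le B\le\dfrac{\varepsilon^2D}{c_0\,\rho\log^3M}$, then $\mathrm{Err}^\star(B)\ge(1-\varepsilon)\,\mathrm{Opt}(D)$.

Since $c_0$ is universal, the kernel and the noise level may vary with $M$. Condition (4) excludes the regime where $S$ is large enough to store the raw data.

The proof of (ii) extracts weights $u_e$ and a subspace $W$ from an arbitrary protocol. Under a small random perturbation of the field, half of the agents can be regarded as sampling the unperturbed field. Their joint contribution to $S$ is a single $B$-bit object, which must supply the quadrature corrections for all perturbations at once. This forces the corrections to lie near one low-dimensional subspace.

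**Remark 4.** The restriction to one run is essential. In a second run the agents can average $u_e(x_m)(y_m-\widetilde f(x_m))$, which implements (1) with $W=L^2(\mu)$. Under (4), the proof of (i) then gives error at most $(1+\varepsilon)(\mathrm{Cen}+\sum_{e>D}\lambda_e)$ with $O(D)$ scalars.

## 6. ASSESSMENTS ON SPECIFIC KERNELS

### 6.1 Stationary kernels

Let $\mu$ be uniform on the torus $\mathbb T^d$, and let $K(x,x')=\sum_{h\in\mathbb Z^d}\lambda_he^{2\pi i h\cdot(x-x')}$. Take sines and cosines as eigenfunctions. For a finite symmetric set $\mathcal F\subset\mathbb Z^d$, let $W_{\mathcal F}$ be the space of real trigonometric polynomials with frequencies in $\mathcal F$.

**Theorem 5.** If $\phi_e$ has frequency $\pm h$, then
$$p_e(W_{\mathcal F})=\frac{\lambda_hq_h}{q_h+M\lambda_h},\qquad q_h:=\sigma^2+\sum_{j:\ h+j\notin\mathcal F}\lambda_j .$$
For every $W$ of dimension at most $D$ and every $\varepsilon>0$, there is $\mathcal F$ with $|\mathcal F|\le2\rho D/\varepsilon^2$ such that $p_e(W)\ge(1+\varepsilon)^{-2}p_e(W_{\mathcal F})$ for all $e$.

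Thus frequency $j$ acts as noise on frequency $h$ unless the network averages the harmonic $h+j$.

### 6.2 The cost of minimum variance accuracy

Consider the following fields under the uniform measure. Each has $E$ eigenvalues equal to $1/E$, and $K(x,x)=1$.

| Field | Components | $\alpha$ | $q$ |
|---|---|---|---|
| (a) band-limited on $\mathbb T^d$, $d$ fixed | frequencies $\{-n,\dots,n\}^d$ | $1$ | none |
| (b) $f_1(x_0,x_1)+f_2(x_0,x_2)$ on $\mathbb T^3$ | frequencies $(i,j,0)$ and $(i,0,j)$ with $\lvert i\rvert\le n'$, $1\le\lvert j\rvert\le n$, where $n=E^{\alpha-1+o(1)}$ | any value in $(1,2]$ | $\sigma^2+\frac12$ |
| (c) monochromatic wave on the sphere $S^3$ | spherical harmonics of degree $n$ | $\frac32$ | $\sigma^2+1$ |

**Corollary 6.** Fix $\sigma$ and $\beta>1$. Let $M=E^3$, $B=E^\beta$ and $E\to\infty$. For each field in the table,
$$\frac ME\,\mathrm{Err}^\star(B)\to\begin{cases}q&\text{if }\beta<\alpha,\\ \sigma^2&\text{if }\beta>\alpha.\end{cases}$$

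A threshold also occurs for a fixed spline-type kernel when the noise is small.

**Corollary 7.** Let $\sigma^2=M^{-\omega}$ with $0<\omega<1/7$. Let $B=M^\beta$ with $\beta>0$, and let $M\to\infty$. For the additive kernel on $\mathbb T^2$ with $\lambda_{(j,0)}=\lambda_{(0,j)}=j^{-2}$, $j\ne0$,
$$\frac{\mathrm{Err}^\star(B)}{\mathrm{Cen}}\to\begin{cases}\infty&\text{if }\beta<(1+3\omega)/2,\\ 1&\text{if }\beta>(1+3\omega)/2.\end{cases}$$
The kernel on $\mathbb T^1$ with $\lambda_h=\lceil|h|/2\rceil^{-2}$, $h\neq 0$, has the same eigenvalues. For it, the ratio tends to $1$ as soon as $\beta>(1+\omega)/2$.

### 6.3 Spectra do not determine the optimal error

One might expect the best protocol to compress the Gram matrix along its own principal components. With equal eigenvalues, the answer would then depend only on the spectrum of the kernel $K(x,x')^2$. This fails, because the weights in (2) can discard measurements that are expensive to use.

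Take $K(x,x')=x^Tx'$ on $\mathbb R^E$, with inputs
$$x=\cos\vartheta\ \mathbf e_i\pm\sin\vartheta\ \mathbf e_j .$$
The ordered pair $i\ne j$ and the sign are uniform. Under $\mu_1$ we take $\vartheta=\pi/8$. Under $\mu_2$ we take $\vartheta$ uniform on $\{0,\pi/4\}$.

**Theorem 8.** The measures $\mu_1$ and $\mu_2$ give the same eigenvalues for $K$, the same eigenvalues for $K(x,x')^2$, and the same mean and covariance for the Gram matrix. There is a universal $c$ such that the following holds for large $E$, $M=E^5$, $1/E\le\sigma^2\le1$ and $cE\log E\le B\le E^2$. Under $\mu_1$,
$$\frac{E}{cM}\min\Big\{1,\frac{\sigma^2E^2}{B\log^2E}\Big\}\le\mathrm{Err}^\star(B)\le\frac{cE}{M}\min\Big\{1,\frac{\sigma^2E^2\log E}{B}\Big\}.$$
Under $\mu_2$, $\mathrm{Err}^\star(B)\le3\sigma^2E/M$.

For $\sigma^2=1/E$ and $B=cE\log E$, the two optimal errors differ by a factor of order at least $E/\log^3E$.

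## 7. CONCLUSIONS

Under Assumption 2 and condition (4), formula (3) gives the best accuracy of one consensus run, and linear messages attain it. Whether the $E\times E$ Gram matrix can be compressed depends on how the eigenfunctions multiply.

The bit counts in the two parts of Theorem 3 differ by a factor of order $\rho\log^4M/\varepsilon^2$. We do not know whether $\rho$ can be removed for general kernels. In particular, the noise-free case is not covered.

## REFERENCES

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

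J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1, 1995.

P. Greengard, M. Rachh, and A. Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210, 2022.

R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. arXiv:1706.07180, 2017.

L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1982.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems 11*, 1999.

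G. Pillonetto, L. Schenato, and D. Varagnolo (PSV). Statistical bounds for distributed Gaussian regression algorithms. Manuscript.

G. Pillonetto, L. Schenato, and D. Varagnolo. Distributed multi-agent Gaussian regression via finite-dimensional approximations. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 41, 2019. arXiv:1708.00194.

M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 1999.

B. Szabó and H. van Zanten. Adaptive distributed methods under communication constraints. *Annals of Statistics*, 48, 2020.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

D. Varagnolo, G. Pillonetto, and L. Schenato. Distributed parametric and nonparametric regression with on-line performance bounds computation. *Automatica*, 48, 2012.

F. Viset, A. Kullberg, F. Wesel, and A. Solin. Exploiting Hankel-Toeplitz structures for fast computation of kernel precision matrices. arXiv:2408.02346, 2024.

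R. Young. Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798, 2026.

H. Zhu, C. K. I. Williams, R. J. Rohwer, and M. Morciniec. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*. Springer, 1998.

## APPENDIX

We write $L:=\log M$ and $\tau:=\sum_e\lambda_e$. The letter $c$ denotes universal constants, and $|\cdot|$ is the Euclidean or Hilbert-Schmidt norm. We assume $M\ge\max(3,\rho)$, which follows from (4). Since $\lambda_e\le\kappa$,
$$\mathrm{Cen}\ge\tau/(\rho M)\ge\tau/M^2 .$$

To *truncate* an estimator means to project it onto the ball of $L^2(\mu)$ of radius $r:=M^2\sqrt\tau$. This increases $\|f-\widehat f\|$ by at most $(\|f\|-r)_+\le\|f\|^2/r$. Since $\mathbb E\|f\|^4\le3\tau^2$, the root mean square error grows by at most $\sqrt{3\,\mathrm{Cen}}/M$.

## Appendix A. PRELIMINARY RESULT ON PREDICTING A SUM FROM $B$ BITS

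The next lemma is a self-normalized form of a standard argument for quantized observations (see Barnes et al., 2020). Its last step follows Rudelson (1999).

**Lemma 9.** Let $H_1,\dots,H_n$, $n\le M$, be i.i.d. elements of a separable Hilbert space. Suppose that $\mathbb E\langle w,H_1\rangle^2\le\alpha^2\|w\|^2$ for all $w$, and that $\mathbb E\|H_1\|^{4L}\le\beta^{4L}$. If $S$ takes at most $2^B$ values, with $B\ge1$, then
$$\mathbb E\Big\|\mathbb E\Big[\sum_m(H_m-\mathbb EH_m)\,\Big|\,S\Big]\Big\|^2\le cB(M\alpha^2+L\beta^2).$$

**Proof.** Doubling $\beta$, we may assume $\mathbb EH_m=0$. Put $Y=\sum_mH_m$ and $V=\sum_mH_m\otimes H_m$.

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Applying this to each $\langle w,H_m\rangle$ gives
$$\mathbb E\exp\Big(\langle w,Y\rangle-\tfrac12\|w\|^2(\|V\|+n\alpha^2)\Big)\le1 .$$
Let $\pi_s=\mathbb P[S=s]$. Apply Jensen's inequality conditionally on $S=s$ and optimize over $w$:
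$$\|\mathbb E[Y\mid S=s]\|^2\le2\log(1/\pi_s)\,\big(\mathbb E[\|V\|\mid S=s]+n\alpha^2\big).$$
Since $\mathbb P[\log(1/\pi_S)>B\log2+t]\le e^{-t}$, we have $\mathbb E\log^2(1/\pi_S)\le cB^2$. By Cauchy-Schwarz, it remains to bound $Z:=(\mathbb E\|V\|^2)^{1/2}$.

Theorem 4.1 of Tropp (2012) states that, for self-adjoint $d\times d$ matrices $A_m$ and independent uniform signs $\epsilon_m$,
$$\mathbb P\Big[\Big\|\sum_m\epsilon_mA_m\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2\|\sum_mA_m^2\|}\Big).$$
Symmetrize $V-\mathbb EV$ and apply this bound on the span of the $H_m$, which has dimension at most $M$. We obtain
$$Z\le n\alpha^2+c\sqrt L\,\big(\mathbb E[\max_m\|H_m\|^2\,\|V\|]\big)^{1/2}\le n\alpha^2+c\sqrt L\,\beta\sqrt Z,$$
because $(\mathbb E\max_m\|H_m\|^4)^{1/4}\le M^{1/(4L)}\beta\le 2\beta$. Hence $Z\le c(M\alpha^2+L\beta^2)$. □

## Appendix B. PROOF OF THEOREM 3(i)

It suffices to take $\varepsilon\le1/10$ and prove the bound with $1+c\varepsilon$ in place of $1+\varepsilon$. Put $t:=v/(\varepsilon M)$.

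### B.1 The estimator before quantization

If $\mathrm{Opt}(D)\ge Dt$, use $\widehat a_e=\frac1M\sum_m\phi_e(x_m)y_m$ for $e\le D$. The error is at most
$$Dv/M+\sum_{e>D}\lambda_e\le(1+\varepsilon)\mathrm{Opt}(D).$$

Otherwise $\sum_{e>D}\lambda_e<Dt$. Then $\sum_e\min(\lambda_e,t)<2Dt$, so fewer than $2D$ eigenvalues exceed $t$. The first $n=\lceil\varepsilon M\rceil$ agents provide
$$\widetilde f=\sum_{e:\lambda_e>t}\Big(\frac1n\sum_{m\le n}\phi_e(x_m)y_m\Big)\phi_e .$$
The errors of these coefficients have zero mean given $f$, and covariance at most $(v/n)I\preceq tI$. By Assumption 2,
$$\mathbb E\big(f(x)-\widetilde f(x)\big)^2\le\sum_e\min(\lambda_e,t)\phi_e^2(x)\le2kDt\le\varepsilon^2\sigma^2 , \tag{B.1}$$
where the last inequality uses (4).

Choose $W$ within a factor $1+\varepsilon$ of the infimum in (3), and let $u_e$ attain (2). Use (1) for $e\le D$, with $\widehat\mu$ the average over the other $M-n$ agents. Then
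$$\begin{aligned}\widehat a_e-a_e={}&\big(\langle u_e,f\rangle-a_e\big)+\widehat\mu(u_e\nu)+(\widehat\mu-\mu)\big(P_W^\perp(u_ef)\big)\\&+(\widehat\mu-\mu)\big(P_W(u_e(f-\widetilde f))\big).\end{aligned}$$
The first three terms are uncorrelated, and their second moments sum to at most $\frac M{M-n}p_e(W)$.

The locations in $\widehat\mu$ are independent of $(f,\widetilde f)$. By (B.1), the last term therefore has second moment at most
$$\frac{\varepsilon^2\sigma^2\|u_e\|^2}{M-n}\le\varepsilon^2\frac M{M-n}p_e(W).$$
The total error is at most $(1+c\varepsilon)\mathrm{Opt}(D)$.

### B.2 Quantization

Normalize the at most $4D$ scalars as $\phi_ey/\sqrt v$, $u_ey/(\sqrt v\|u_e\|)$ and $w_i$. Each has second moment at most $1$. An agent sends zero in the entries that it does not use.

The estimator is a polynomial of degree at most two in the sums, with coefficients of norm at most $M^c\sqrt\tau$. This follows from three bounds:

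- $v\le M\tau$ whenever some $\phi_ey$ is sent;
- $v\|u_e\|^2\le\rho Mp_e(W)\le M^2\tau$;
- $\phi_e^2\le2kD\le M$ for the eigenfunctions in $\widetilde f$, by (B.1).

Clip each scalar at $\pm M^{c_1}$ and round it to a multiple of $M^{-c_2}$. Add the results in cyclic groups large enough to avoid overflow, and truncate the estimator.

Clipping occurs with probability at most $4DM^{1-2c_1}$. On that event the error is at most $r+\|f\|$. Off that event, rounding changes the estimate by at most $M^{c+c_1-c_2}\sqrt\tau$.

For suitable universal $c_1$ and $c_2$, the root mean square error therefore grows by at most $c\sqrt{\mathrm{Cen}}/M$. The protocol uses $O(D\log M)$ bits. □

## Appendix C. THE LINEAR PART OF AN ARBITRARY PROTOCOL

### C.1 Extracting the weights

Take any estimator with finite error. Put $\widehat a_e=\langle\widehat f,\phi_e\rangle$ and $F_e=\widehat a_e-\mathbb E[\widehat a_e\mid\xi]$, and define
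$$u_e(x):=\frac1{\sigma^2}\sum_m\mathbb E[F_e\nu_m\mid x_m=x],\qquad R_{ej}(x):=\sum_m\mathbb E[F_e\xi_j\mid x_m=x].$$
The next lemma refines the van Trees argument (Gill and Levit, 1995) by retaining the terms $R_{ej}$.

**Lemma 10.** For every $e$,
$$\mathbb E(\widehat a_e-a_e)^2\ge\sum_j\big(\sqrt{\lambda_e}\,\delta_{ej}-\langle u_e,g_j\rangle\big)^2+\frac1M\Big(\sigma^2\|u_e\|^2+\sum_j\|R_{ej}\|^2\Big).$$

**Proof.** Consider the following mutually orthogonal families of random variables:
$$\xi_j,\qquad\sum_mw(x_m)\nu_m,\qquad\xi_j\sum_mw(x_m)\ \text{ with }\int w\,d\mu=0 .$$
The projection of $\widehat a_e-a_e$ onto the span of the second family has squared norm $\sigma^2\|u_e\|^2/M$. Since $\int R_{ej}\,d\mu=0$, the projection onto the span of the third has squared norm $\sum_j\|R_{ej}\|^2/M$.

Given the locations, the Gaussian variable $\xi_j-\sigma^{-2}\sum_mg_j(x_m)\nu_m$ is uncorrelated with every $y_m$. It is therefore independent of the measurements. Hence $\mathbb E[\widehat a_e\xi_j]=\langle u_e,g_j\rangle$, which identifies the first projection. Bessel's inequality concludes the proof. □

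With $b=\langle u_e,\phi_e\rangle$, the right-hand side is at least $\lambda_e(1-b)^2+\sigma^2b^2/M$. Minimizing over $b$ and summing over $e$ gives the lower bound $\mathrm{Cen}$.

### C.2 The constraint imposed by consensus

Fix $D$, and let $N$ be the matrix function with entries
$$N_{ej}:=u_eg_j-R_{ej},\qquad e\le D,\ j\ge1 .$$
For a matrix function $T$ of the same shape, write
$$\langle N,T\rangle=\sum_{e,j}\langle N_{ej},T_{ej}\rangle,\qquad \|T\|_\infty=\operatorname*{ess\,sup}_x|T(x)|,\qquad\|T\|_{\rm op}=\sup_{\|w\|\le1}\Big|\int wT\,d\mu\Big| .$$

**Proposition 11.** Consider a deterministic $B$-bit protocol, $B\ge1$, with truncated estimator and error $\mathrm{Err}$. For every bounded $T$,
$$|\langle N,T\rangle|\le\Theta\big(\sqrt M\,\|T\|_{\rm op}+\sqrt L\,\|T\|_\infty\big),\qquad\Theta^2:=c\,\rho L^2B\,\mathrm{Err}.$$

**Proof.** Deleting columns of $T$ increases neither norm. By approximation, we may assume that only finitely many columns are nonzero. Below, $\widehat a$ and $F$ are vectors in $\mathbb R^D$. They satisfy $\mathbb E|F|^2\le\mathrm{Err}$ and $|\widehat a|\le r\le M^3\sqrt{\mathrm{Err}}$.

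*Step 1: a small perturbation.* Let $s=1/(48^2\rho L^2)$. Write $\xi=\sqrt{1-s}\,\xi'+\sqrt s\,\eta$, where $\xi'$ and $\eta$ are independent standard normal sequences. For $z=(x,y)$ put
$$b(x)=\frac{\sqrt s\,g(x)}\sigma,\qquad\theta=b(x)^T\eta,\qquad t=\frac{y-\sqrt{1-s}\,g(x)^T\xi'}\sigma .$$
Then $|b(x)|\le1/(48L)$.

Let $P_0$ be the law of $z$ under which $x\sim\mu$ and $t$ is an independent standard normal. It depends on $\xi'$ but not on $\eta$. Given $(\xi',\eta)$, the true law $P$ of a datum has density $\ell=e^{\theta t-\theta^2/2}$ with respect to $P_0$. Define
$$h(z,\eta)=T(x)\big(\eta-(t-\theta)b(x)\big),\qquad H(z,\eta)=\ell h=T(x)(\ell\eta-\nabla_\eta\ell).$$

At $z=z_m$ we have $t-\theta=\nu_m/\sigma$. Moreover, $\eta-\sqrt s\,\xi$ is independent of $\xi$ and of the data. The definitions of $u_e$ and $R_{ej}$ therefore give
$$-\sqrt s\,\langle N,T\rangle=\sum_m\mathbb E[F^Th(z_m,\eta)]=\sum_m\mathbb E\int F^{(m)}(z)^TH(z,\eta)\,dP_0(z), \tag{C.1}$$
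where $F^{(m)}(z)=\mathbb E[F\mid z_m=z,\xi',\eta]$.

*Step 2: bounds on $H$.* Fix $\xi'$. In this step $z\sim P_0$ is independent of $\eta$. We regard $H(z)=H(z,\cdot)$ as an element of the Hilbert space $\mathbb H$ of square-integrable $\mathbb R^D$-valued functions of $\eta$. For $1\le p\le8L$,
$$\mathbb E[\ell^p\mid x]=\mathbb E\big[e^{p(p-1)\theta^2/2}\mid x\big]\le(1-p^2|b(x)|^2)^{-1/2}\le2 . \tag{C.2}$$
By Cauchy-Schwarz in $\eta$,
$$\|H(z)\|_{\mathbb H}\le c\,\|\ell(z,\cdot)\|_{L^4}\,\|T\|_\infty\,(1+|t|/L).$$
Cauchy-Schwarz in $z$ and (C.2) then yield
$$\big(\mathbb E\|H(z)\|_{\mathbb H}^{4L}\big)^{1/(4L)}\le c\|T\|_\infty . \tag{C.3}$$

Next take $\zeta$ with $\int\zeta^2dP_0\le1$, and set
$$w(x,\eta)=\mathbb E[\zeta\ell\mid x,\eta],\qquad A(\eta)=\int w(x,\eta)T(x)\,d\mu(x).$$
Then $\int\zeta H\,dP_0=A\eta-\operatorname{div}A$, with the divergence taken row by row.

For each row $A_e$, Gaussian integration by parts gives
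$$\mathbb E(A_e\eta-\operatorname{div}A_e)^2=\mathbb E|A_e|^2+\mathbb E\sum_{i,j}\partial_iA_{ej}\,\partial_jA_{ei}.$$
Consequently,
$$\mathbb E|A\eta-\operatorname{div}A|^2\le\mathbb E|A|^2+\sum_i\mathbb E|\partial_iA|^2\le\|T\|_{\rm op}^2\,\mathbb E\big[w^2+|\nabla_\eta w|^2\big].$$
Here $\nabla_\eta w=b(x)\,\mathbb E[\zeta\ell(t-\theta)\mid x,\eta]$. By Cauchy-Schwarz and (C.2), the last expectation in the display is at most $c$. Passing to the adjoint operator,
$$\mathbb E\langle\varphi,H(z)\rangle_{\mathbb H}^2\le c\|T\|_{\rm op}^2\|\varphi\|_{\mathbb H}^2\qquad\text{for all }\varphi\in\mathbb H . \tag{C.4}$$
Taking $\zeta=1$ also shows that $\overline H:=\int H\,dP_0$ has norm at most $c\|T\|_{\rm op}$.

*Step 3: a component that does not depend on $\eta$.* We use a splitting in the style of Nummelin (1978). Let
$$\delta=\int(1-2\ell)_+\,dP_0\le P_0[\ell<1/2].$$
If $|t|\le\sqrt{24L}$ and $|\theta|\le1/(2\sqrt{24L})$, then $\ell\ge e^{-5/8}>1/2$. Each of these two conditions fails with probability at most $2M^{-12}$. Hence $\mathbb E\delta^2\le\mathbb E\delta\le4M^{-12}$.

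Define the probability measures
$$dP_1=\frac{(2\ell-1)_+}{1+\delta}\,dP_0,\qquad\widetilde P=\tfrac12P_0+\tfrac12P_1 .$$
The $L^1$ distance between $\widetilde P$ and $P$ is at most $\delta$.

Run the same protocol on data that are i.i.d. $\widetilde P$ given $(\xi',\eta)$. Denote expectations in this model by $\widetilde{\mathbb E}$. Put $\widetilde F=\widehat a-\widetilde{\mathbb E}[\widehat a\mid\xi',\eta]$, and define $\widetilde F^{(m)}$ accordingly. Since $|\widehat a|\le r$,
$$|\widetilde F^{(m)}(z)-F^{(m)}(z)|\le2rM\delta,\qquad\widetilde{\mathbb E}|\widetilde F|^2\le\mathrm{Err}+4r^2M\,\mathbb E\delta\le2\,\mathrm{Err}.$$
By (C.3), replacing $F^{(m)}$ with $\widetilde F^{(m)}$ changes (C.1) by at most
$$c\,rM^2(\mathbb E\delta^2)^{1/2}\|T\|_\infty\le c\sqrt{\mathrm{Err}}\,\|T\|_\infty . \tag{C.5}$$

*Step 4: using commutativity.* Generate the modified data as follows. Put each agent in a set $I$ independently with probability $1/2$. Draw $z_m$ from $P_0$ if $m\in I$, and from $P_1$ otherwise.

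Since $\widetilde F$ has zero mean given $(\xi',\eta)$, the modified right-hand side of (C.1) equals $2\widetilde{\mathbb E}[\widetilde F^TX(\eta)]$, where
$$X:=\sum_{m\in I}\big(H(z_m)-\overline H\big)+\big(|I|-M/2\big)\overline H\ \in\mathbb H .$$

Let $S_I=\bigoplus_{m\in I}\psi_m(z_m)$. Since $S=S_I\oplus S_{I^c}$, the estimator sees the data in $I$ only through $S_I$. Given $(\xi',I)$, these data are independent of $\eta$ and of the remaining data.

We may therefore replace $X$ by $\overline X:=\widetilde{\mathbb E}[X\mid\xi',I,S_I]$. As a random element of $\mathbb H$, $\overline X$ is independent of $\eta$. Apply Lemma 9 conditionally on $(\xi',I)$, using (C.3) and (C.4). Together with $\operatorname{var}|I|=M/4$, this gives
$$\widetilde{\mathbb E}|\overline X(\eta)|^2=\widetilde{\mathbb E}\|\overline X\|_{\mathbb H}^2\le cB\big(M\|T\|_{\rm op}^2+L\|T\|_\infty^2\big).$$
Apply Cauchy-Schwarz, add (C.5), and divide by $\sqrt s$. □

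## Appendix D. PROOF OF THEOREM 3(ii)

By conditioning on the random seeds, it suffices to treat deterministic protocols. Truncation multiplies the error by at most $(1+\sqrt3/M)^2$. It is thus enough to show that $\mathrm{Opt}(D)\le(1+\varepsilon/2)\mathrm{Err}$ for a truncated estimator. Let $\mathrm{Err}_{\le D}$ and $\mathrm{Err}_{>D}$ be its errors on the coefficients $e\le D$ and $e>D$.

### D.1 Extracting the subspace

View a matrix function as the operator $w\mapsto\int wN\,d\mu$, with nuclear norm $\|\cdot\|_*$. Consider the convex set of sums $N_1+N_2$ of square-integrable matrix functions with
$$\|N_1\|_*\le\Theta\sqrt M,\qquad\int|N_2|\,d\mu\le\Theta\sqrt L .$$
Its support function is the bound in Proposition 11. By the separation theorem, $N$ lies in its $L^2$ closure. We can thus write $N=N_1+N_2+N_3$ with $\|N_3\|^2\le\Theta^2M/D$.

Let $W_0$ be spanned by the first $D$ singular functions of $N_1$. With projections acting entrywise,
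$$\|P_{W_0}^\perp N_1\|^2\le\|N_1\|_*^2/D\le\Theta^2M/D .$$
Let $\Omega=\{x:|N_2(x)|>\Theta\sqrt L\,M/D\}$. Then $\mu(\Omega)\le D/M$ and $\|1_{\Omega^c}N_2\|^2\le\Theta^2LM/D$. With $W:=1_{\Omega^c}W_0$ we obtain
$$\|P_W^\perp(1_{\Omega^c}N)\|\le3\Theta\sqrt{LM/D}.$$

Define $Q'$ by
$$\langle u,Q'u\rangle=\sigma^2\|u\|^2+\sum_j\|P_W^\perp(1_{\Omega^c}ug_j)\|^2,$$
and let $p_e'$ be (2) with $Q'$ in place of $Q_W$. Since $u_eg_j=R_{ej}+N_{ej}$, Lemma 10 and the triangle inequality give
$$\Big(\sum_{e\le D}p_e'\Big)^{1/2}\le\mathrm{Err}_{\le D}^{1/2}+c\sqrt{\rho L^3B/D}\ \mathrm{Err}^{1/2}. \tag{D.1}$$

### D.2 Removing the exceptional set

Both $Q'$ and $Q_W$ are block diagonal for $L^2(\Omega)\oplus L^2(\Omega^c)$. They agree on the second block, and $Q'=\sigma^2I$ on the first. Hence $Q'^{-1}\preceq Q_W^{-1}+\sigma^{-2}1_\Omega$.

By the Woodbury identity, $p_e(W)=\langle\phi_e,C\phi_e\rangle$ with
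$$C=K^{1/2}\big(I+MK^{1/2}Q_W^{-1}K^{1/2}\big)^{-1}K^{1/2}.$$
Define $C'$ from $Q'$ in the same way. For $A\succeq I$ and $\Delta\succeq0$ one has $(A+\Delta)^{-1}\succeq A^{-1}-A^{-1}\Delta A^{-1}$. Therefore
$$C'\succeq C-\frac M{\sigma^2}\,C1_\Omega C .$$

Since $Q_W\preceq vI$, we have $C\preceq\sum_e\min(\lambda_e,v/M)\,\phi_e\otimes\phi_e$. Assumption 2 then gives
$$\frac M{\sigma^2}\operatorname{tr}(C1_\Omega C)\le\rho\operatorname{tr}(1_\Omega C1_\Omega)\le\rho k\,\mu(\Omega)\sum_e\min(\lambda_e,v/M).$$
The last sum is at most $2\rho\,\mathrm{Cen}\le2\rho\,\mathrm{Err}$. Thus
$$\sum_{e\le D}p_e(W)\le\sum_{e\le D}p_e'+\frac{2k\rho^2D}M\,\mathrm{Err}. \tag{D.2}$$

### D.3 The coefficients beyond $D$

Suppose that there are more than $D$ eigenvalues. The Jensen argument of Lemma 9, with the Gaussian moment generating function, gives $|\mathbb E[\xi\mid S=s]|^2\le2\log(1/\pi_s)$. Hence the numbers $m_e=\mathbb E(\mathbb E[\xi_e\mid S])^2\le1$ sum to at most $2B$.

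The error on coefficient $e$ is at least $\lambda_e(1-m_e)$. Since $D\ge4B$, it follows that $\mathrm{Err}\ge\lambda_DD/2$. Consequently,
$$\sum_{e>D}\lambda_e\le\mathrm{Err}_{>D}+2B\lambda_D\le\mathrm{Err}_{>D}+\frac{4B}D\,\mathrm{Err}. \tag{D.3}$$
For $c_0$ large, (D.1)-(D.3) give $\mathrm{Opt}(D)\le(1+\varepsilon/2)\mathrm{Err}$. □

## Appendix E. PROOFS FOR SECTION 6

**Lemma 12.** Suppose that $\phi_e=\sigma t_\circ+\sum_j\overline{g_j}\,t_j$ for functions $t_\circ,t_j\in L^2(\mu)$. Then $p_e(W)\ge(\lambda_e^{-1}+MA_e^2)^{-1}$, where
$$A_e=\Big(\|t_\circ\|^2+\sum_j\|t_j\|^2\Big)^{1/2}+\Big(\rho\sum_j\|P_Wt_j\|^2\Big)^{1/2}.$$
Complex eigenfunctions may be used in the $g_j$, since this does not change $Q_W$.

**Proof.** Write
$$\langle u,\phi_e\rangle=\sigma\langle u,t_\circ\rangle+\sum_j\langle P_W^\perp(ug_j),t_j\rangle+\sum_j\langle ug_j,P_Wt_j\rangle .$$
Since $\sum_j\|ug_j\|^2\le\rho\langle u,Q_Wu\rangle$, Cauchy-Schwarz gives $\langle u,\phi_e\rangle^2\le A_e^2\langle u,Q_Wu\rangle$. Insert this in (2) and minimize over $\langle u,\phi_e\rangle$. □

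### E.1 Proof of Theorem 5

Let $\chi_h(x)=e^{2\pi ih\cdot x}$ and $g_j=\sqrt{\lambda_j}\chi_j$. The operator $Q_{W_{\mathcal F}}$ is diagonal in the Fourier basis, with entries $q_h=q_{-h}$. This proves the formula.

Given $W$, let
$$\mathcal F=\{h:\|P_W\chi_h\|^2>\varepsilon^2/(2\rho)\}.$$
This set is symmetric. It has at most $2\rho D/\varepsilon^2$ elements, because $\sum_h\|P_W\chi_h\|^2\le D$.

Represent $\chi_h$ as in Lemma 12 with $t_\circ=\sigma\chi_h/q_h$ and $t_j=1_{\{h+j\notin\mathcal F\}}\sqrt{\lambda_j}\,\chi_{h+j}/q_h$. For a sine or cosine, take the corresponding combination of the representations for $h$ and $-h$. Then
$$\|t_\circ\|^2+\sum_j\|t_j\|^2=\frac1{q_h},\qquad\rho\sum_j\|P_Wt_j\|^2\le\frac{\varepsilon^2}{q_h}.$$
Lemma 12 concludes the proof. □

### E.2 Proof of Corollary 6

Here $k=1$. We apply Theorem 3 with an arbitrary fixed $\varepsilon$, taking $D=\lceil B\log^4E\rceil$ for the lower bounds. If $W$ contains all the products $\phi_e\phi_j$, then $\sum_ep_e(W)=\mathrm{Cen}\sim\sigma^2E/M$.

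(a) The products span a space of dimension at most $2^dE$.

(b) Let $\mathcal A_1$ and $\mathcal A_2$ be the two families of frequencies, so that $E=4n(2n'+1)$. The products span a space of dimension $O(nE)$, which settles the case $\beta>\alpha$.

The set $\mathcal F=(\mathcal A_1+\mathcal A_1)\cup(\mathcal A_2+\mathcal A_2)$ has $O(E)$ elements and gives $q_h=\sigma^2+\frac12$. This is the upper bound for $\beta<\alpha$.

For the lower bound, Theorem 5 reduces the problem to sets with $|\mathcal F|=o(nE)$. Each frequency is the sum of at most $2n'+1$ pairs in $\mathcal A_1\times\mathcal A_2$. Only $o(E^2)$ such pairs therefore have their sum in $\mathcal F$. Hence $q_h\ge\sigma^2+\frac12-o(1)$ for all but $o(E)$ frequencies.

(c) Here $E=(n+1)^2$ and $K=U_n(x\cdot x')/(n+1)$, where $U_n$ is the Chebyshev polynomial of the second kind. The projection onto degree $l$ has kernel $(l+1)U_l$, and $U_n^2=\sum_{j=0}^nU_{2j}$.

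The kernel $K(x,x')^2$ thus has eigenvalues $1/((2j+1)E)$ with multiplicities $(2j+1)^2$, for $0\le j\le n$. Its rank is the dimension spanned by the products, and is $O(E^{3/2})$. This settles $\beta>3/2$.

For $\beta<3/2$, the choice $W=\{0\}$ gives the upper bound. For the lower bound use Lemma 12 with $t_\circ=\sigma\phi_e/v$ and $t_j=\phi_eg_j/v$. The sum $\sum_{e,j}\|P_W(\phi_eg_j)\|^2$ is at most $E$ times the sum of the $D$ largest eigenvalues above. It is therefore $O(D^{2/3})=o(E)$. Hence $A_e^2\le1/v+o(1)$ for all but $o(E)$ indices $e$. □

### E.3 Proof of Corollary 7

Put $E=\sqrt M/\sigma$ and $n=\sigma^{-2}$. Then $n=o(E)$, $nE=M^{(1+3\omega)/2}$ and $\mathrm{Cen}\asymp1/E$.

*Upper bounds.* Let $E'=EM^\gamma$ and $n'=nM^\gamma$, with $\gamma>0$ small. Take
$$\mathcal F=\{h:\max_i|h_i|\le2E',\ \min_i|h_i|\le n'\}.$$
Frequencies of the field with $|h|\le E'$ have $q_h\le\sigma^2+O(1/n')=(1+o(1))\sigma^2$. The others contribute $O(1/E')=o(\mathrm{Cen})$.

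Condition (4) holds with $D=|\mathcal F|=O(n'E')$, because $\omega<1/7$. Theorem 3(i) then gives the claim. On $\mathbb T^1$ the same argument applies with $\mathcal F=\{h:|h|\le2E'\}$.

*Lower bound.* Fix $\Lambda>1$ and treat the components with $|h|\le n/\Lambda$ as shared randomness. Any protocol then becomes a protocol for the remaining field, with the same error. For that field $\rho=O(\Lambda)$. By Theorems 3(ii) and 5, it suffices to consider sets with $|\mathcal F|=o(nE)$.

Each axis carries variance $(2+o(1))\Lambda\sigma^2$. A sum of two frequencies on different axes determines both of them. Summed over all $h$, the variance that $\mathcal F$ removes from the opposite axis is therefore at most
$$2|\mathcal F|\Lambda^2/n^2=o(E\sigma^2).$$
Hence $q_h\ge\Lambda\sigma^2$ for all but $o(E)$ frequencies.

Each such frequency with $n/\Lambda<|h|\le E/\sqrt\Lambda$ contributes at least $\Lambda\sigma^2/(2M)$. Thus $\liminf\mathrm{Err}^\star(B)/\mathrm{Cen}\ge\sqrt\Lambda/c$, and $\Lambda$ is arbitrary. □

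### E.4 Proof of Theorem 8

Under both measures $|x|=1$, $\mathbb E[xx^T]=I/E$ and $\mathbb E[\cos^2\vartheta\sin^2\vartheta]=1/8$. Fourth moments containing an odd power vanish, so all fourth moments agree. This proves the first assertion. We have $\lambda_e=1/E$, $g(x)=x$ and $k=1$. Write $x^{(e)}$ for the coordinates of $x$.

*Upper bound under $\mu_2$.* Take $u_e=2\phi_e1_{\{x=\mathbf e_e\}}$, and let $W$ be spanned by these $E$ indicators. Then $\langle u_e,\phi_j\rangle=\delta_{ej}$, $\|u_e\|^2=2$ and $u_eg_j\in W$. Hence $\mathrm{Opt}(E)\le2\sigma^2E/M$, and Theorem 3(i) applies.

*Upper bound under $\mu_1$.* The choice $W=\{0\}$ gives error $O(E/M)$.

For the other bound, take a $d$-regular graph on $\{1,\dots,E\}$, with $d$ even and of order $B/(E\log E)$. Let $\mathcal X_0$ be the set of the $2Ed$ inputs whose support is an edge. Let $W$ consist of all functions supported on $\mathcal X_0$, and put
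$$u_e=\frac{E-1}d\,\phi_e1_{\mathcal X_0}.$$
Again $\langle u_e,\phi_j\rangle=\delta_{ej}$ and $u_eg_j\in W$, so $p_e(W)\le\sigma^2E/(dM)$. Apply Theorem 3(i).

*Lower bound under $\mu_1$.* We may assume that the protocol is deterministic, that its estimator is truncated, and that $\mathrm{Err}\le1/4$. Lemma 10 gives $\sum_e\langle u_e,\phi_e\rangle\ge E/2$ and $\|R\|^2\le M\,\mathrm{Err}$.

For $e\ne j$, let $T_{ej}(x)=\phi_e(x)/x^{(j)}$ on the inputs with support $\{e,j\}$. Set $T_{ej}(x)=0$ in all other cases. Then $\sum_jT_{ej}g_j=\phi_e$ and $\|T\|_\infty^2\le cE$.

Different unordered pairs correspond to disjoint sets, each of measure $2/(E(E-1))$. Hence $\|T\|_{\rm op}^2\le c/E$. Proposition 11 with $D=E$, together with $M\ge LE^2$, yields
$$\frac E2\le\langle R,T\rangle+\langle N,T\rangle\le c\sqrt{\mathrm{Err}}\,\Big(\sqrt{ME}+L\sqrt{\rho BM/E}\Big).$$
Since $\rho\le2/\sigma^2$ and $L=5\log E$, this is the claimed bound. □
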